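# A PRECONDITIONED SELECTION ALGORITHM FOR THE $j$-TH EIGENVALUE OF A SYMMETRIC MATRIX, WITH A MATCHING DETERMINISTIC LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many products with a symmetric matrix $A$ are needed to enclose its $j$-th eigenvalue $\lambda_j$ in an interval of length $\epsilon$, with exact eigenvalue counts at both ends. The arithmetic is exact, and a preconditioner $M$ with $M\preceq A\preceq(1+\delta)M+\eta I$ is given. Shifted solves with $M$ are assumed available, as are its $\nu$ eigenpairs in a window around the target and their indices. Up to a factor arbitrarily close to one and an additive $O(\nu)$, the proposed algorithm uses at most $\Phi/(2\log(1/\rho))$ products. Here $\Phi$ is the logarithmic potential of the nearby eigenvalues at $\lambda_j$, cut off at $\epsilon$, and $\rho$ is an explicit Chebyshev factor. The bound has no further dependence on $j$ or on the order of $A$, and the eigenvalues in the window may be clustered in any way. If $M$ has sufficiently many eigenvalues at the two ends of the window, no deterministic algorithm can improve on $\Phi/(2\log(1/\rho))$ by more than $O(\nu)$ in the worst case.

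*Key words:* interior eigenvalue, multiplicity, inertia, preconditioning, matrix-vector complexity

## 1. Introduction

When the shifted matrices $A-zI$ can be factored, the $j$-th eigenvalue of a symmetric matrix $A\in\mathbf R^{n\times n}$ is no harder to find than the first. Each factorization gives the number of eigenvalues below $z$, and bisection then gives the eigenvalue and its multiplicity. Such counts are the basis of reliable shift-and-invert codes [7] and of methods for an eigenvalue of prescribed index [1, 10]. They are not directly available when one has only products with $A$ and a preconditioner.

Morgan and Scott [12] preconditioned the Lanczos method by applying it to $L^{-1}(A-zI)L^{-T}$. Dai and Lancaster [4] used the fact that this matrix has the inertia of $A-zI$ to obtain a block algorithm that converges to the $j$-th eigenvalue and detects multiplicities. Their preconditioner $LL^T$ must be positive definite and their block must have at least $j$ columns. Their theory concerns the outer iteration and does not bound the number of products.

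Later work treats parts of this problem. Accelerated preconditioned rates are known for the smallest eigenvalue [14]. Randomized Lanczos methods can resolve clusters with small blocks [3, 9], but they reach $\lambda_j$ by computing $j$ eigenvectors. Preconditioned interior eigensolvers [15] find eigenvalues near a shift without determining their indices. Stochastic eigenvalue counts [5], including the preconditioned counts of Vecharynski and Yang [16], are estimates.

In this paper we suppose that $M\preceq A\preceq(1+\delta)M+\eta I$, which places $\lambda_j$ in a known interval of length $w$. We choose a window containing $\nu$ eigenvalues of $M$ around the $j$-th one, and assume that these eigenpairs, their indices and shifted solves with $M$ are available. The cost of $\lambda_j$ and its multiplicity is then governed by

$$\Phi=\sum_i\log_+\frac{w}{\epsilon+|\lambda_i-\lambda_j|},$$

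where $i$ runs over the indices in the window and $\log_+=\max(\log,0)$. For every $\sigma\in(0,1)$, the *preconditioned selection algorithm* (PS algorithm) uses at most $(1+\sigma)\Phi/(2\log(1/\rho))+O(\nu/\sigma^2)$ products, with $\rho$ defined in (3) below. In effect, each neighbouring eigenvalue is resolved only until its side of $\lambda_j$ is certain. We also prove the lower bound $\Phi/(2\log(1/\rho))-O(\nu)$ for deterministic algorithms when $M$ has sufficiently many eigenvalues at the ends of the window. The pattern of clusters and multiplicities near $\lambda_j$ in this lower bound can be prescribed, with distances fixed up to constant factors.

Several ingredients are classical. Reduction to a Schur complement is the partitioning method of Löwdin [11]; see [6] for a recent analysis and [8] for the inertia formula. The use of a solvable lower bound $M\preceq A$ to control indices comes from the method of intermediate problems [17]. Symmetrizing an indefinitely preconditioned matrix by means of $A-M$ is the Birman–Schwinger device, and is related to the inner product of Bramble and Pasciak [2]. These ideas alone give a cost of order $\nu\log(w/\epsilon)$ for each accurate evaluation of the Schur complement. What is new here is the reduction of the total cost to $\Phi$, the sharp coefficient, and a determinant argument for optimality. That argument uses a resisting oracle in the sense of Nemirovsky [13].

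Section 2 states the problem and the algorithm. Section 3 proves the upper and lower bounds. Section 4 counts the remaining arithmetic and gives examples.

## 2. Preconditioned Selection (PS) Algorithm

Let $\lambda_1\le\cdots\le\lambda_n$ and $m_1\le\cdots\le m_n$ be the eigenvalues of the symmetric matrices $A$ and $M$. We assume that

$$M\preceq A\preceq\phi(M),\qquad \phi(x)=(1+\delta)x+\eta,\qquad R:=\phi(M)-M\succ0, \tag{1}$$

where $\delta\ge0$ and $\eta$ are known. After scaling or shifting $M$, this covers spectral equivalence ($\eta=0$) and approximation in norm ($\delta=0$). By the minimax theorem, $m_i\le\lambda_i\le\phi(m_i)$. Put $w=\phi(m_j)-m_j$, and let $\mathcal N(z)$ be the number of eigenvalues of $A$ below $z$.

**Problem E.** Given $j$ and $0<\epsilon\le w$, find numbers $\alpha<\lambda_j<\beta$ with $\beta-\alpha\le\epsilon$, neither of which is an eigenvalue of $A$, and find $\mathcal N(\alpha)$ and $\mathcal N(\beta)$.

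If no eigenvalue different from $\lambda_j$ lies within $\epsilon$ of it, then $\mathcal N(\beta)-\mathcal N(\alpha)$ is its multiplicity.

Choose a *window* $(a,b)$ with $a\le\phi(a)<m_j$ and $\phi(m_j)<b$. Let $\mathcal I=\{i:a<m_i<b\}$ and $\nu=|\mathcal I|$, and let $n_0$ be the number of $m_i\le a$. Define

$$\Phi=\sum_{i\in\mathcal I}\log_+\frac{w}{\epsilon+|\lambda_i-\lambda_j|}, \tag{2}$$

and, for $\phi(a)<z<b$,

$$q_z(x)=\frac{\phi(x)-z}{x-z},\qquad \kappa(z)=\frac{q_z(b)}{q_z(a)},\qquad \rho(z)=\frac{\sqrt{\kappa(z)}-1}{\sqrt{\kappa(z)}+1}. \tag{3}$$

Note that $0<q_z(a)\le1<q_z(b)$.

In the algorithm and the proofs we shift and scale so that $m_j=0$ and $w=1$. Then $R=I+\delta M$ and $\lambda_j\in[0,1]$. The letters $c,C,C_0$ denote positive constants that depend only on $\delta$ and on the normalized ends of the window, $(a-m_j)/w$ and $(b-m_j)/w$. The values of $c$ and $C$ may change from line to line.

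Let the columns of $U_0\in\mathbf R^{n\times\nu}$ be orthonormal eigenvectors of $M$ for the indices in $\mathcal I$, and let $P=I-U_0U_0^T$. We assume that $U_0$ and $n_0$ are known and that systems with $M-zI$ can be solved on the range of $P$. All arithmetic is exact, including the solution of eigenvalue problems of order at most $\nu$.

To *smooth* a block $X$ at $z$ with $t$ steps means the following. Keep $U_0^TX$ fixed and regard $P(A-zI)X=0$ as a linear system for $PX$, preconditioned by $M-zI$. Starting from the current $PX$, do $t-1$ Chebyshev steps for the interval $[q_z(a),q_z(b)]$, followed by one Richardson step of length one. If $AX$ is known, this takes $t$ products and $t$ solves per column and also gives the new $AX$.

The algorithm has a small parameter $\omega>0$. Put

$$\tau=\log(1/\omega),\qquad h_\ell=\omega^{2\ell},\qquad H_\ell=4^\ell h_\ell,\qquad r_\ell=\omega^{\ell+3},$$

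and let $\ell^*$ be the least $\ell\ge1$ with $2h_{\ell+1}\le\epsilon$. The constant $C_0$ is taken sufficiently large.

**PS Algorithm.** Do $\lceil C_0\tau\rceil$ bisection steps on $[0,1]$ as follows. At the midpoint $z$, smooth $X=U_0$ with $\lceil C_0\tau\rceil$ steps. Keep the left half if the $(j-n_0)$-th smallest eigenvalue of $X^T(A-zI)X$ is negative, and the right half otherwise. Let $\mu_1$ be the last midpoint, and orthonormalize the last $X$. Let $F$ be an empty block and let $p=n_0$.

For $\ell=1,2,\ldots$, do 1) to 5).

1) Rotate the columns of $X$ so that $X^TAX=\Theta=\mathrm{diag}(\theta_1\le\cdots\le\theta_k)$. If $|\theta_i-\mu_\ell|>H_\ell$ for all $i$, stop and return $\mu_\ell$ with the count $p+\#\{i:\theta_i<\mu_\ell\}$.

2) Choose the next shift.
   - If $\ell<\ell^*$, take $\mu_{\ell+1}=\theta_{j-p}$.
   - If $\ell=\ell^*$, split the computation into two independent branches with $\mu_{\ell+1}=\mu_\ell\mp h_{\ell+1}/2$. They will return $\alpha$ and $\beta$, respectively.
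   - If $\ell>\ell^*$, take whichever of $\mu_\ell\pm h_{\ell+1}/2$ has fewer $\theta_i$ within distance $h_{\ell+1}/4$, breaking ties arbitrarily.

3) For every $i$ with $|\theta_i-\mu_\ell|>H_\ell$, remove the column $x_i$ from $X$ and append $x_i/\sqrt{|\theta_i-\mu_\ell|}$ to $F$. Increase $p$ by the number of these $i$ with $\theta_i<\mu_\ell$.

4) Smooth $X$ at $\mu_{\ell+1}$ with $\lceil(\tau+C_0)/\log(1/\rho(\mu_{\ell+1}))\rceil$ steps.

5) With $A'=A-\mu_{\ell+1}I$, replace $X$ by $X-F(F^TA'F)^{-1}F^TA'X$, and orthonormalize it.

**Remark 2.1.** The preconditioner $M-zI$ may be highly indefinite. Its $n_0$ negative directions on the range of $P$ enter the counts, although the corresponding eigenvectors of $A$ are never computed.

**Remark 2.2.** The blocks $AX$ and $AF$ are stored. After $AU_0$ has been formed, only smoothing requires products with $A$, and a column that has entered $F$ costs no further products.

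## 3. Convergence and Optimality of the PS Algorithm

As in [4, 12], the analysis uses a congruence. Put

$$L=(I+|M|)^{1/2},\qquad W(z)=L^{-1}(A-zI)L^{-1},\qquad B=L^{-2}\preceq I .$$

In Lemmas 1–3 we write $X$ and $F$ for $LX$ and $LF$. Thus orthonormality becomes $X^TBX=I$, and $A-zI$ becomes $W(z)$. The subscripts $0$ and $1$ refer to the ranges of $U_0$ and $P$. Let $\Omega=[-g/2,1+g/2]$, where $g=\min\{1,b-1,-\phi(a)\}$.

We repeatedly use the inertia formula [8]: the inertia of a symmetric matrix is the sum of the inertias of a nonsingular principal block and its Schur complement. Throughout, $\omega\le c$ is sufficiently small, and no constant depends on $\omega$ or $\ell$.

**Lemma 1.** *Let $z\in\Omega$. Then $\|W(z)\|\le C$, the block $W_{11}(z)$ has exactly $n_0$ negative eigenvalues, and $\|W_{11}(z)^{-1}\|\le C$. If $X'$ arises from $X$ by $t\ge1$ smoothing steps at $z$, then $X'-X=P(X'-X)$ and*

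$$\|PW(z)X'\|\le C\rho(z)^t\|PW(z)X\|,\qquad \|X'-X\|\le C\|PW(z)X\|. \tag{4}$$

*Proof.* Let $E=A-M$. Then $0\preceq E\preceq R\preceq(1+\delta)L^2$, which gives $\|W(z)\|\le C$. In the rest of the proof all matrices are compressed to the range of $P$.

The function $q_z(x)=1+\delta+(1+\delta z)/(x-z)$ decreases on each side of $z$. It exceeds $1$ at each $m_i\ge b$ and is less than $1$ at each $m_i\le a$. Hence $q_z(a)\le q_z(m_i)\le q_z(b)$ for $i\notin\mathcal I$, that is,

$$(q_z(a)-1)R^{-1}\preceq(M-zI)^{-1}\preceq(q_z(b)-1)R^{-1}.$$

Put $V=E^{1/2}$ and $U=(M-zI)^{-1}V$. Since $0\preceq VR^{-1}V\preceq I$, the symmetric matrix $I+VU$ has its spectrum in $[q_z(a),q_z(b)]$. Also $\|LU\|\le C$ and $\|VL^{-1}\|\le C$, because $\|L(M-zI)^{-1}L\|\le C$.

The preconditioned matrix is $G=(M-zI)^{-1}(A-zI)=I+UV$. The identity $G^{-1}=I-U(I+VU)^{-1}V$ gives $\|W_{11}(z)^{-1}\|\le C$. The same argument applies to $sE$ for $0\le s\le1$, so $W_{11}(z)$ has the inertia of the compressed $M-zI$.

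Let $\pi$ be the Chebyshev residual polynomial of degree $t-1$ for $[q_z(a),q_z(b)]$. On this interval $|\pi|\le2\rho(z)^{t-1}$. Smoothing multiplies the error of the linear system by

$$L(I-G)\pi(G)L^{-1}=-LU\,\pi(I+VU)\,VL^{-1},$$

whose norm is at most $C\rho(z)^t$. The residual $PW(z)X$ is $W_{11}(z)$ times the error, and (4) follows. $\square$

The next two lemmas assume that the shifts chosen before stage $\ell$ satisfy

$$|\mu_{l+1}-\mu_l|\le h_{l+1}/2 . \tag{5}$$

We verify this by induction in the proof of Theorem 1. Let $J$ be the diagonal matrix of the signs of $\theta_i-\mu_l$ that the columns of $F$ had when they were appended. It has $p-n_0$ negative entries.

**Lemma 2.** *The start uses at most $C\tau^2\nu$ products and gives $|\mu_1-\lambda_j|\le h_2/4$. If (5) holds for $l<\ell$, then at the beginning of stage $\ell$ the square matrix $U_0^T[F,X]$ is nonsingular, $\|X\|\le C$, and*

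$$X^TBX=I,\qquad F^TW(\mu_\ell)X=0,\qquad \|PW(\mu_\ell)X\|\le r_\ell, \tag{6}$$

$$\|F\|\le CH_{\ell-1}^{-1/2},\qquad \|F^TW(\mu_\ell)F-J\|\le C\omega^2,\qquad \|PW(\mu_\ell)F\|\le C\omega^3. \tag{7}$$

*Proof.* Let $S(z)=A_{00}-zI-A_{01}(A_{11}-zI)^{-1}A_{10}$. Then $S'(z)\preceq-I$ on $\Omega$. By Lemma 1 and the inertia formula, the $(j-n_0)$-th eigenvalue of $S(z)$ vanishes at $z=\lambda_j$.

In a bisection step, (4) gives $\|PW(z)X\|\le r_1$. The difference between $X^TW(z)X$ and $S(z)$ is the quadratic form of $W_{11}(z)^{-1}$ on this residual, so its norm is at most $Cr_1^2\le h_2/8$. A wrong half can therefore be kept only if $|z-\lambda_j|\le h_2/8$. The final bracket has length at most $h_2/8$, and so $|\mu_1-\lambda_j|\le h_2/4$. The product count is immediate. Before orthonormalization $X^TBX\succeq I$, so (6) holds for $\ell=1$. By (5), all later shifts lie within $2h_2$ of $\lambda_j$, and hence in $\Omega$.

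Smoothing does not change $U_0^TX$. The other steps are invertible column operations on $[F,X]$, so $U_0^T[F,X]$ stays nonsingular. At any stage where (6) holds, $X^TBX=I$ bounds $X_0$, and then $X_1=W_{11}^{-1}(PWX-W_{10}X_0)$ gives $\|X\|\le C$.

Suppose that (6) holds at stages $1,\ldots,\ell$ and that (5) holds for $l\le\ell$. We first prove (7) at stage $\ell+1$. The block appended at stage $l$ has norm at most $CH_l^{-1/2}=C(2\omega)^{-l}$. Summing over $l\le\ell$ gives the first bound.

By (6) and step 1), appending this block only borders $F^TW(\mu_l)F-J$ with zeros. It increases $\|PW(\mu_l)F\|$ by at most $r_lH_l^{-1/2}=2^{-l}\omega^3$. Changing the shift to $\mu_{l+1}$ changes these two matrices by at most

$$Ch_{l+1}H_l^{-1}=C4^{-l}\omega^2\qquad\text{and}\qquad Ch_{l+1}H_l^{-1/2}\le C2^{-l}\omega^3,$$

respectively. Summing over $l$ gives the other two bounds, with constants independent of $\ell$.

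We now prove (6) at stage $\ell+1$. Let $X$ and $F$ be the blocks after step 3), and write $W=W(\mu_{\ell+1})$. Since $F^TW(\mu_\ell)X=0$ and $h_{\ell+1}\le r_\ell$,

$$\|PWX\|\le Cr_\ell,\qquad \|F^TWX\|\le Ch_{\ell+1}H_\ell^{-1/2}\le C\omega^{\ell+2}.$$

For large $C_0$, step 4) gives $X'$ with $\|PWX'\|\le r_{\ell+1}/4$ and $\|X'-X\|\le Cr_\ell$. The columns of $X'-X$ lie in the range of $P$, so (7) gives $\|F^TWX'\|\le C\omega^{\ell+2}$. The projection in step 5) then gives $X''$ with $F^TWX''=0$ and

$$\|PWX''\|\le r_{\ell+1}/4+C\omega^{\ell+5}\le r_{\ell+1}/2,$$

$$\|X''-X\|\le Cr_\ell+CH_\ell^{-1/2}\omega^{\ell+2}\le C\omega^2 .$$

Orthonormalization therefore multiplies $X''$ on the right by a matrix of norm at most $2$, and (6) follows. $\square$

The next lemma shows that the Ritz values near the shift approximate eigenvalues with known indices. Put $I_\ell=[\mu_\ell-2h_{\ell+1},\,\mu_\ell+2h_{\ell+1}]$.

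**Lemma 3.** *If (5) holds for $l<\ell$, then the following hold in step 1) of stage $\ell$.*

*(a) If $|\theta_i-\mu_\ell|\le H_\ell$, then $|\lambda_{p+i}-\mu_\ell|<2H_\ell$.*

*(b) Every eigenvalue of $A$ in $I_\ell$ has an index $p+i$ with $1\le i\le k$. If either $\theta_i$ or $\lambda_{p+i}$ lies in $I_\ell$, then $|\theta_i-\lambda_{p+i}|\le h_{\ell+2}/4$.*

*(c) If the algorithm stops, then $I_\ell$ contains no eigenvalue and the returned count is $\mathcal N(\mu_\ell)$.*

*Proof.* Let $|z-\mu_\ell|\le2H_\ell$, so that $z\in\Omega$. Write the form $W(z)$ in the basis consisting of an orthonormal basis of the range of $P$, the columns of $F$, and the columns of $X$.

By (7) and $H_\ell/H_{\ell-1}=4\omega^2$, the principal block of the first two groups is within $C\omega^2$ of $\mathrm{diag}(W_{11}(z),J)$. It therefore has $p$ negative eigenvalues and an inverse of norm at most $C$. By (6) and (7), its coupling to $X$ has norm at most $r_\ell+C|z-\mu_\ell|H_{\ell-1}^{-1/2}$. Its Schur complement thus differs from $\Theta-zI$ by at most

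$$e(z)=C\left(r_\ell^2+|z-\mu_\ell|^2/H_{\ell-1}\right).$$

The inertia formula and Weyl's inequality give $\lambda_p<z<\lambda_{p+k+1}$, where $\lambda_0=-\infty$ and $\lambda_{n+1}=\infty$, and

$$\theta_i<z-e(z)\ \Rightarrow\ \lambda_{p+i}<z,\qquad \theta_i>z+e(z)\ \Rightarrow\ \lambda_{p+i}>z. \tag{8}$$

We always have $e(z)\le C\omega^2H_\ell<H_\ell$. Taking $z=\mu_\ell\pm2H_\ell$ proves (a). For $|z-\mu_\ell|\le3h_{\ell+1}$ we have $e(z)\le Ch_{\ell+3}<h_{\ell+2}/4$. Taking $z$ to be an eigenvalue in $I_\ell$, or $z=\theta_i\pm h_{\ell+2}/4$, proves (b). Part (c) follows from (b) and from (8) with $z=\mu_\ell$. $\square$

**Theorem 1.** *Assume (1), and let $0<\sigma<1$. With $\tau=C/\sigma$ for a sufficiently large $C$, the PS algorithm solves Problem E with at most*

$$(1+\sigma)\,\frac{\Phi}{2\log(1/\rho(\lambda_j))}+C\,\frac{\nu}{\sigma^2} \tag{9}$$

*products with $A$, and at most as many solves with shifts of $M$. The constants depend only on $\delta$, $(a-m_j)/w$ and $(b-m_j)/w$.*

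*Proof.* We first show that $|\mu_\ell-\lambda_j|\le h_{\ell+1}/4$ for $\ell\le\ell^*$. This holds for $\ell=1$ by Lemma 2. If it holds at stage $\ell$, then $\lambda_j\in I_\ell$. By Lemma 3 the algorithm does not stop, $\theta_{j-p}$ exists, and $|\theta_{j-p}-\lambda_j|\le h_{\ell+2}/4$. This continues the induction and proves (5) for $\ell<\ell^*$. For $\ell\ge\ell^*$, (5) holds by construction.

Call the stages from $1$ to the end of one branch a *path*. By (5), along a path the intervals $I_\ell$ are nested and

$$|\mu_{\ell'}-\mu_\ell|\le h_{\ell+1}\qquad(\ell'\ge\ell). \tag{10}$$

The shifts of the two branches thus stay within $h_{\ell^*+2}$ of $\mu_{\ell^*}\mp h_{\ell^*+1}/2$. Once both branches stop, we have $\alpha<\lambda_j<\beta$ and $\beta-\alpha\le2h_{\ell^*+1}\le\epsilon$. The counts are correct by Lemma 3(c). It remains to bound the work, which will also prove termination.

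Only indices in $\mathcal I$ can have $\lambda_i\in\Omega$. For $i\in\mathcal I$, let $u_i$ be the number of $\ell\le\ell^*$ with $\lambda_i\in I_\ell$. On a given path, let $s_i$ be the number of $\ell>\ell^*$ with $\lambda_i\in I_\ell$. If $u_i\ge2$, then $|\lambda_i-\lambda_j|\le3h_{u_i+1}$ and $\epsilon<2h_{\ell^*}\le2h_{u_i}$, so $\epsilon+|\lambda_i-\lambda_j|\le3h_{u_i}$. Hence

$$\sum_{i\in\mathcal I}u_i\le\frac{\Phi}{2\tau}+\nu. \tag{11}$$

Let $\ell>\ell^*$, and let $I_\ell$ contain $\nu_\ell$ eigenvalues. The two test intervals in step 2) are disjoint. By Lemma 3(b) they contain at most $\nu_\ell$ Ritz values together, so the chosen one contains at most $\nu_\ell/2$. By the same lemma, every eigenvalue in $I_{\ell+1}$ has its Ritz value in the chosen test interval. Thus $\nu_{\ell+1}\le\nu_\ell/2$, and on each path

$$\sum_{i\in\mathcal I}s_i\le2\nu,\qquad \max_i s_i\le1+\log_2\nu. \tag{12}$$

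*Charge* the index $i$ at stage $\ell$ if $|\lambda_i-\mu_\ell|<2H_\ell$. By Lemma 3(a), the number of columns smoothed at a stage is at most the number of indices charged. In particular, every stage that does not stop charges some index.

Put $\ell_i=u_i+s_i+1$. For $\ell\ge\ell_i$ we have $|\lambda_i-\mu_\ell|>h_{\ell_i+1}$, by (10) and $\lambda_i\notin I_{\ell_i}$. A charge at such a stage requires $2H_\ell>h_{\ell_i+1}$. So $i$ is charged only at stages

$$\ell\le\gamma(u_i+s_i+3),\qquad \gamma=\frac{\tau}{\tau-\log2}. \tag{13}$$

Both branches therefore stop. The stages $\ell<u_i$ are common to the two paths and are executed only once. By (11)–(13), the total number of charges is at most

$$(2\gamma-1)\sum_{i\in\mathcal I}u_i+C\nu\le\Big(1+\frac C\tau\Big)\frac{\Phi}{2\tau}+C\nu .$$

The function $1/\log(1/\rho(z))$ is Lipschitz on $\Omega$, and all shifts are within $2\omega^4$ of $\lambda_j$. Each charge thus accounts for at most $\tau/\log(1/\rho(\lambda_j))+C$ products. Including the start, the number of products is at most

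$$\Big(1+\frac C\tau\Big)\frac{\Phi}{2\log(1/\rho(\lambda_j))}+C\tau^2\nu,$$

which gives (9). $\square$

The same proof gives the inertia at a prescribed shift.

**Corollary.** *Assume (1), let $0<\sigma<1$, and let $z\in[m_j,\phi(m_j)]$ not be an eigenvalue of $A$. Then $\mathcal N(z)$ can be computed with at most*

$$\frac{1+\sigma}{2\log(1/\rho(z))}\sum_{i\in\mathcal I}\log_+\frac{w}{|\lambda_i-z|}+C\frac{\nu}{\sigma}$$

*products, without prior knowledge of the distance from $z$ to the spectrum.*

*Proof.* Replace the bisection by one smoothing of $U_0$ at $z$, and keep $\mu_\ell=z$ at all stages. Then (6), (7) and Lemma 3 still hold. The index $i$ is charged only while $2H_\ell>|\lambda_i-z|$, hence at most $\log_+(2/|\lambda_i-z|)/(2\tau-\log4)$ times. Take $\tau=C/\sigma$. $\square$

For the lower bound we need a determinant inequality.

**Lemma 4.** *Let $S$ and $Z$ be real $k\times k$ matrices, with $S$ symmetric and nonsingular, $\|Z\|\le1$ and $\|ZS^{-1}Z^T\|\le1$. Let $\zeta_1\ge\cdots\ge\zeta_k$ be the singular values of $Z$, and let $0<\epsilon\le1$. Then, with $\mathrm i=\sqrt{-1}$,*

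$$\prod_{l=1}^k\max(\zeta_l,\epsilon)^2\le|\det(S+\mathrm i\epsilon I)| .$$

*Proof.* By continuity and the singular value decomposition, we may assume that $Z=\mathrm{diag}(\zeta_l)$ is nonsingular. Then $G=Z^{-1}SZ^{-1}$ has no eigenvalue in $(-1,1)$. Let $r$ be the number of $\zeta_l\ge\epsilon$, and let the subscript $r$ denote the leading $r\times r$ block.

The inverse of the Schur complement of $S_r+\mathrm i\epsilon I$ in $S+\mathrm i\epsilon I$ is a block of $(S+\mathrm i\epsilon I)^{-1}$, so it has norm at most $1/\epsilon$. Hence

$$|\det(S+\mathrm i\epsilon I)|\ge\epsilon^{k-r}|\det(S_r+\mathrm i\epsilon I)|=\epsilon^{k-r}(\det Z_r)^2\,|\det(G_r+\mathrm i\epsilon Z_r^{-2})| .$$

The function $Q\mapsto\log|\det(G_r+\mathrm iQ)|$ is nondecreasing on positive definite $Q$. Indeed, its derivative in a direction $\dot Q\succeq0$ is $\mathrm{Re}\,\mathrm{tr}((Q-\mathrm iG_r)^{-1}\dot Q)$, and $(Q-\mathrm iG_r)^{-1}$ has a positive definite Hermitian part. Since $Z_r^{-2}\succeq I$, the last factor above is at least $|\det(G_r+\mathrm i\epsilon I)|$. By interlacing, $G_r$ has at most $k-r$ eigenvalues in $(-1,1)$, so this is at least $\epsilon^{k-r}$. $\square$

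In the next theorem an algorithm may know $M$ completely and may do any computation at no cost. It learns about $A$ only through products $Av$ with adaptively chosen vectors $v$.

Let $\lambda$ be the midpoint of $[m_j,\phi(m_j)]$. Let $\mathcal I_0$ be the set of $i$ for which $\lambda$ lies in the closed middle half of $[m_i,\phi(m_i)]$. This is a set of consecutive indices with $j\in\mathcal I_0\subset\mathcal I$.

**Theorem 2.** *Let $a'\le a$ and $b'\ge b$, with $\phi(a')>a'$. Suppose that each of $[a',a]$ and $[b,b']$ contains at least $n_1\ge6\nu$ eigenvalues of $M$. Let $\rho'$ be the value of $\rho(\lambda)$ in (3) with $a',b'$ in place of $a,b$. Choose any nondecreasing numbers $\xi_i\in[-1/4,1/4]$, $i\in\mathcal I_0$, with $\xi_j=0$.*

*For every $0<\epsilon\le w$ and every deterministic algorithm that solves Problem E for all $A$ satisfying (1), there is such an $A$ with*

$$\lambda_j=\lambda,\qquad c|\xi_i|\le|\lambda_i-\lambda_j|/w\le C|\xi_i|\quad(i\in\mathcal I_0), \tag{14}$$

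*on which the algorithm uses at least*

$$\min\Big\{\frac{n_1}{6}-\nu,\ \frac{\Phi-C\nu}{2\log(1/\rho')}\Big\} \tag{15}$$

*products. Here the constants depend only on $\delta$ and the normalized values of $a',a,b,b'$.*

*Proof.* We use the normalization of Section 2, so that $\lambda=1/2$, and we take $M$ diagonal. The matrices satisfying (1) are exactly

$$A=M+\tfrac12R^{1/2}(I+K)R^{1/2},\qquad K=K^T,\quad\|K\|\le1 .$$

A product with $A$ is equivalent to a product with $K$, so we regard the algorithm as querying $K$. Put

$$\widehat W(z)=2R^{-1/2}(A-zI)R^{-1/2}=D+K-(2z-1)R^{-1},$$

where $D=\mathrm{diag}(d_i)$ and $d_i=(2+\delta)m_i/(1+\delta m_i)$. Then $\mathcal I_0=\{i:|d_i|\le1/2\}$. For $i\notin\mathcal I$ we have $|d_i|\ge1+c$ and $(d_i+1)/(d_i-1)=q_\lambda(m_i)$.

Let $\mathcal E_-$ and $\mathcal E_+$ be the eigenspaces of $M$ for $[a',a]$ and $[b,b']$. Define $s\in(-1,1)$ by

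$$\frac{1+s}{1-s}=\big(q_\lambda(a')q_\lambda(b')\big)^{-1/2},$$

and on $\mathcal E_-\oplus\mathcal E_+$ put $T=(I+sD)(D+sI)^{-1}$. Its diagonal entries satisfy

$$\frac{1+T_{ii}}{1-T_{ii}}=\frac{q_\lambda(m_i)}{\sqrt{q_\lambda(a')q_\lambda(b')}} .$$

The monotonicity of $q_\lambda$ and a direct calculation give

$$T\succeq\rho'I\ \text{ on }\mathcal E_+,\qquad T\preceq-\rho'I\ \text{ on }\mathcal E_-,\qquad D(sI-T)=-(I-sT). \tag{16}$$

*The state of the oracle.* Let $k=|\mathcal I_0|$ and $\Xi=\mathrm{diag}(\xi_i)$. Let the columns of $Y_0\in\mathbf R^{n\times k}$ be the coordinate vectors for $\mathcal I_0$. The oracle keeps a symmetric contraction $K$, a matrix $V\in\mathbf R^{n\times k}$ with orthonormal columns, and a matrix $Y\in\mathbf R^{n\times k}$ such that

$$(D+K)Y=Y_0\Xi,\qquad Y_0^TY=I. \tag{17}$$

Initially $V=Y=Y_0$ and $K$ is diagonal. Its entries are $\xi_i-d_i$ for $i\in\mathcal I_0$, $\mathrm{sign}(d_i)$ for $i\in\mathcal I\setminus\mathcal I_0$, and $0$ otherwise.

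*A move.* Let $f$ be a column of $V$ with $Kf=xf$ and $|x|<1$. A move at $f$ introduces two new unit vectors $u$ and $v$. Choose a unit vector $u\in\mathcal E_-\oplus\mathcal E_+$ such that $u^TTu=0$, and such that $u$ and $Tu$ are orthogonal to all vectors introduced earlier and to all queries received so far.

This is possible in the $l$-th move whenever $6l\le n_1$. The orthogonality requirements are then fewer than $6l$ linear conditions, so they have nonzero solutions in each of $\mathcal E_-$ and $\mathcal E_+$. By (16), a combination of these two solutions has $u^TTu=0$.

Put

$$\varrho=\|Tu\|\ge\rho',\qquad v=-Tu/\varrho,\qquad y=su+\varrho v,\qquad t=\Big(\frac{1-x^2}{1-s^2}\Big)^{1/2}.$$

By (16), $Dy=-u-s\varrho v$. By induction, the ranges of $K$, $V$ and $Y$ lie in the span of the coordinate vectors for $\mathcal I$ and the vectors introduced earlier. Hence $f,u,v$ are orthonormal, $Ku=Kv=0$, and $u,v$ are orthogonal to the columns of $V$ and $Y$.

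The vectors $f+tsu$ and $xf+tu$ have the same length. On $\mathrm{span}(f,u)$, let $K'$ be the reflection that maps the first to the second. Let $K'v=sv$, and let $K'=K$ on $\{f,u,v\}^\perp$. Then $K'$ is a symmetric contraction. Put $Y'=Y+t\,yf^TY$, and obtain $V'$ from $V$ by replacing $f$ with $v$. We have

$$(D+K')Y'-(D+K)Y=\big(tDy+K'(f+ty)-xf\big)f^TY=0,$$

so (17) is preserved. The matrix $V'^TY'$ is $V^TY$ with one row multiplied by $t\varrho$. Therefore

$$|\det V'^TY'|\ge t\rho'\,|\det V^TY|. \tag{18}$$

*Answering queries.* Before the first query, the oracle makes one move at each of the $k$ initial columns of $V$. In these moves $|x|\le3/4$. Afterwards $KV=sV$ and $|\det V^TY|\ge c^k$.

When a query arrives, the oracle rotates the columns of $V$ so that all but the first are orthogonal to it. It makes a move at the first column, for which $x=s$ and $t=1$, and answers with the new $K$. By induction, $KV=sV$ and $V$ is orthogonal to every query answered so far. Earlier queries are orthogonal to $f,u,v$, so their answers remain valid.

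If the algorithm asks more than $\lfloor n_1/6\rfloor-k$ queries, the oracle stops changing $K$, and (15) holds. Otherwise the algorithm stops after $N$ queries, and (18) gives

$$|\det V^TY|\ge c^k(\rho')^N. \tag{19}$$

In either case let $A$ correspond to the final $K$.

*The spectrum of $A$.* Partition $\widehat W(z)$ according to $\mathcal I_0$ and its complement, now with subscripts $0$ and $1$. The coordinates with $m_i\notin[a',b']$ are decoupled from all others. For $0\le z\le1$ their diagonal entries exceed $1$ in modulus and have the sign of $d_i$. On the remaining coordinates, $R$ and $R^{-1}$ are bounded by $C$.

At $z=\lambda$, the coordinates in $\mathcal I\setminus\mathcal I_0$ are also decoupled, with entries $d_i+\mathrm{sign}(d_i)$. Outside $\mathcal I$ we have $|d_i|\ge1+c$, while $\|K\|\le1$. Thus there is a constant $c_0\in(0,1/2]$ such that, for $|z-\lambda|\le c_0$, the block $\widehat W_{11}(z)$ has the inertia of $D_{11}$ and $\|\widehat W_{11}(z)^{-1}\|\le C$.

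For these $z$, let $S(z)$ be the Schur complement of $\widehat W_{11}(z)$. Let $Y(z)$ be the solution of $\widehat W(z)Y(z)=Y_0S(z)$ with $Y_0^TY(z)=I$. By (17), $S(\lambda)=\Xi$ and $Y(\lambda)=Y$. Moreover,

$$\|Y(z)\|\le C,\qquad\|Y(z)-Y\|\le C|z-\lambda|,\qquad -CI\preceq S'(z)=-2Y(z)^TR^{-1}Y(z)\preceq-cI. \tag{20}$$

Index the eigenvalues of $S(z)$ in increasing order by $\mathcal I_0$. By the inertia formula, the $i$-th one has the sign of $\lambda_i-z$, and $|\lambda_i-\lambda|\ge c_0$ for $i\notin\mathcal I_0$. Together with (20) and the bound $|\lambda_i-\lambda|\le C$ for $i\in\mathcal I_0$, this proves (14). It also gives

$$\Phi\le\sum_{i\in\mathcal I_0}\log\frac1{\epsilon+|\xi_i|}+C\nu. \tag{21}$$

*The number of queries.* If $\epsilon>c_0$, then $\Phi\le C\nu$ and (15) is trivial. Assume therefore that $\epsilon\le c_0$ and that (19) holds.

For real $\chi$ with $|\chi|\le1-|s|$, the matrix $K+\chi VV^T$ is a contraction that gives the same answers as $K$. The algorithm returns the same $\alpha$ for all these matrices, and $|\alpha-\lambda|\le\epsilon$. Since $\alpha$ is never an eigenvalue, $\widehat W(\alpha)+\chi VV^T$ is nonsingular for all such $\chi$. Hence $\|V^T\widehat W(\alpha)^{-1}V\|\le1/(1-|s|)$. Block inversion gives

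$$\widehat W(\alpha)^{-1}=\mathrm{diag}\big(0,\widehat W_{11}(\alpha)^{-1}\big)+Y(\alpha)S(\alpha)^{-1}Y(\alpha)^T .$$

Thus $Z=V^TY(\alpha)$ satisfies $\|Z\|\le C$ and $\|ZS(\alpha)^{-1}Z^T\|\le C$. By (20), $\|V^TY-Z\|\le C\epsilon$ and $\|S(\alpha)-\Xi\|\le C\epsilon$. Let $\zeta_l$ be the singular values of $Z$. Lemma 4, applied to $Z/C$, gives

$$|\det V^TY|^2\le\prod_{l=1}^k(\zeta_l+C\epsilon)^2\le C^k|\det(S(\alpha)+\mathrm i\epsilon I)|\le C^k\prod_{i\in\mathcal I_0}(\epsilon+|\xi_i|).$$

Combining this with (19) and (21), we obtain $2N\log(1/\rho')\ge\Phi-C\nu$. $\square$

**Remark 3.1.** Suppose that $a$ and $b$ are eigenvalues of $M$ of high multiplicity. Then we may take $a'=a$ and $b'=b$, so that $\rho'=\rho(\lambda_j)$. Since $\Phi\le\nu\log(w/\epsilon)$, the first term in (15) can be omitted once $n_1\ge C\nu\log(2w/\epsilon)$. The bounds (9) and (15) then agree up to the factor $1+\sigma$ and a term of order $\nu$, for every choice of the $\xi_i$. For other preconditioners, a different window may give a better upper bound.

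## 4. Implementation and Examples

The algorithm stores $O(\nu)$ vectors. Fix $\sigma$, $\delta$ and the normalized window. Apart from products and solves, a stage takes $O(n\nu^2)$ arithmetic operations and one eigenvalue problem of order at most $\nu$. By (12) and (13) there are $O(\log(2\nu w/\epsilon))$ stages.

The data $U_0$ and $n_0$ are explicit when $M$ is diagonal or is diagonalized by a fast transform. Otherwise they must be computed from $M$, and that cost is not included in (9). The examples below are consequences of Theorem 1. No numerical experiments are reported.

**Example 4.1.** Let $\delta=0$ and take the window $(m_j-2\eta,\,m_j+2\eta)$. In normalized variables,

$$\kappa(z)=\frac{6+z-z^2}{2+z-z^2}\le3\qquad(0\le z\le1),$$

so $\rho\le2-\sqrt3$. With $\sigma=1/20$, Problem E takes at most $0.4\,\Phi+C\nu$ products, where $C$ is an absolute constant.

For instance, let $M=\mathrm{diag}(1,2,\ldots,n)$ and let $A-M$ be any symmetric matrix with spectrum in $[0,\eta]$. Then $\nu\le4\eta+1$. For fixed $\eta$, any prescribed eigenvalue is enclosed, with exact counts, in $O(\log(2\eta/\epsilon))$ products, uniformly in $j$ and $n$. A single block step of the method in [4] takes at least $j$ products.

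**Example 4.2.** Consider the Fourier collocation matrix of $-\Delta+V$ on the torus $(\mathbf R/2\pi\mathbf Z)^d$, on a uniform grid of $n$ points with the same odd number in each direction. Let $0\le V\le\eta$ with $\eta$ fixed. No smoothness of $V$ is assumed. Take $M$ to be the matrix of $-\Delta$. Its eigenvalues are the squared lengths of the integer frequency vectors, and $m_j=O(j^{2/d})$.

The number of representations of an integer $t$ as a sum of $d$ squares is at most $2$ for $d=1$. For $d=2$ it is at most $t^{o(1)}$, by the divisor bound, and hence for $d=3$ it is at most $t^{1/2+o(1)}$. With the window of Example 4.1, the number of products is therefore bounded as follows.

| $d$ | Products for Problem E |
|---|---|
| 1 | $O(\log(2\eta/\epsilon))$ |
| 2 | $j^{o(1)}\log(2\eta/\epsilon)$ |
| 3 | $j^{1/3+o(1)}\log(2\eta/\epsilon)$ |

A product or a solve takes $O(n\log n)$ operations. For $d\le2$, Problem E is thus solved for any $j$ in $n^{1+o(1)}\log(2\eta/\epsilon)$ operations, if an eigenvalue problem of order $\nu$ is counted as $O(\nu^3)$ operations.

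**Example 4.3.** Let $0\prec M\preceq A\preceq(1+\delta)M$, and take $a=0$ and $b=2(1+\delta)m_j$. Then $\kappa(\lambda_j)\le1+2\delta$, but now $\nu\ge j$. Suppose that $\lambda_j$ has multiplicity $m$, and that for each $r\le w$ at most $m+c_1\nu r/w$ eigenvalues lie within $r$ of it. Then

$$\Phi\le\int_\epsilon^w\Big(m+\frac{c_1\nu r}{w}\Big)\frac{dr}r\le m\log\frac w\epsilon+c_1\nu .$$

Since $\log(1/\rho)\ge2/\sqrt\kappa$, the number of products is at most

$$\frac{1+\sigma}{4}\sqrt{1+2\delta}\;m\log\frac w\epsilon+O(\nu),$$

where the implied constant depends on $\delta$, $\sigma$ and $c_1$. The other eigenvalues in the window contribute only an additive term that does not grow as $\epsilon\to0$.

## 5. Conclusions

Under the two-sided bound (1), and with the stated access to $M$, the $j$-th eigenvalue can be enclosed with exact counts without factoring $A$ and without computing the eigenvectors below the window. For fixed $\delta$ and a fixed normalized window, the cost is governed by the size $\nu$ of the window and the logarithmic potential $\Phi$. The coefficient of $\Phi$ is optimal among deterministic algorithms when $M$ has sufficiently many eigenvalues at the ends of the window. The results assume exact arithmetic, and the lower bound does not cover randomized algorithms.
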